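\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\sat}{\texttt{SAT}}
\newcommand{\unsat}{\texttt{UNSAT}}
\newcommand{\incN}{\texttt{inc}}
\newcommand{\decN}{\texttt{dec}}
\newcommand{\posN}{\texttt{pos}}
\newcommand{\negN}{\texttt{neg}}
\newcommand{\abstractOp}{\texttt{abstract}}
\newcommand{\refineOp}{\texttt{refine}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Monotonicity-Based Proof for Neural Network Abstraction and Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A large neural network can be verified by merging its neurons,
  verifying the smaller network that results, and splitting neurons
  again when a spurious counterexample appears. Elboher, Gottschlich
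  and Katz introduced a framework of this kind. We give a short,
  self-contained proof of its correctness. Instead of following a
  network through a sequence of merges, we represent each abstraction
  by new weights on one fixed graph. Abstraction and refinement then
  become two instances of a single monotonicity lemma, and both reduce
  to the fact that a maximum over a larger set is at least as
  large. Three details of the original statement need to be made
  precise, and we show by small examples that none of them can be
  ignored.
\end{abstract}

\section{Introduction}

Verifying a \emph{deep neural network} (DNN) is
NP-complete~\cite{Reluplex}, and so it pays to shrink a network before
handing it to a solver. Elboher, Gottschlich and Katz~\cite{ElGoKa20}
do this by \emph{counterexample-guided abstraction refinement}
(CEGAR)~\cite{CEGAR}. Their main result, which is spread over their
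Lemmas~1--3 and Corollary~1, has three parts. First, at the price of a
fourfold increase in size, the neurons of any ReLU network can be
sorted into four classes. Second, merging neurons of the same class
never lowers the output. Third, splitting a merged neuron gives a
network whose output lies between those of the original and the merged
networks. The correctness of their verification algorithm follows.

The arguments known to us change the network's graph one merge at a
time. The difficulty with this approach is that merges in adjacent
layers do not commute, so splitting a neuron need not be the inverse
of a merge. The simplest treatment we know of, by Liu et
al.~\cite{Liu22}, needs only two classes, but it handles refinement by
recording the merges and building a dependency graph that says which
of them may be undone.

We avoid this bookkeeping by leaving the graph alone. Given groups of
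neurons to be merged, we hand every neuron the most extreme incoming
weights found in its group. The members of a group then compute the
same value, so the network already computes the same function as the
merged one. All abstractions obtained in this way can be compared edge
by edge, and it remains only to observe that the output is monotone in
each weight.

Our contributions are:
\begin{inparaenum}[(i)]
\item a one-step construction of the four classes, which replaces the
  backward traversal of the network;
\item a proof of the abstraction and refinement inequalities from a
  single lemma, with no case analysis over the classes and no merge
  history; and
\item examples showing that the statement in~\cite{ElGoKa20} needs a
  sign condition on the input, a weak reading of monotonicity, and a
  convention on the order of merges.
\end{inparaenum}

Section~\ref{sec:background} fixes the definitions.
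Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:cegar} derives the correctness of the CEGAR
loop. Section~\ref{sec:examples} compares our statement with the
original one. Related work appears in Section~\ref{sec:related}, and
concluding remarks in Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

\subsection{Neural Networks}

A DNN $N$ has layers $1,\ldots,n$. Layer $1$ holds the input $x$,
layer $n$ holds one output neuron $y$, and the other layers are
\emph{hidden}. Each non-input neuron $v$ has an edge of weight
$w(u,v)$ from each neuron $u$ of the preceding layer. We treat its
bias as the weight of one more edge, coming from a constant node of
value $1$. A hidden neuron evaluates to
\[
  v(x)=\relu\Big(\sum_u w(u,v)\,u(x)\Big), \qquad \relu(t)=\max(0,t),
\]
and $N(x)=y(x)$ is given by the same formula without the ReLU. The
\emph{suffix} $N^{[i]}$ is the function that takes an arbitrary real
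assignment to layer $i$ and returns the resulting output. Two networks
are \emph{equivalent} if they agree on every input.

\subsection{Neural Network Verification}

A query $\langle N,P,Q\rangle$ consists of a network, an input
property $P$, and an output property $Q$ of the form $y>c$. It is
\sat{} if some $x$ satisfies $P$ and has $N(x)>c$, and \unsat{}
otherwise. If $N(x)\le\bar N(x)$ whenever $P(x)$ holds, then an
\unsat{} answer for $\bar N$ carries over to $N$.

\subsection{Labels and Merges}

The following notions come from~\cite{ElGoKa20}. We write the two
labels of a hidden neuron $v$ of layer $i$ as signs
$p(v),d(v)\in\{+1,-1\}$, and we set $d(y)=+1$. The labels are
\emph{correct} if:
\begin{itemize}
\item all outgoing weights of $v$ are non-negative when $p(v)=+1$
  (\posN{}), and non-positive when $p(v)=-1$ (\negN{}); and
\item $N^{[i]}$ is non-decreasing in coordinate $v$ when $d(v)=+1$
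  (\incN{}), and non-increasing in it when $d(v)=-1$ (\decN{}).
\end{itemize}
To treat all classes together, we give each non-input neuron its own
order on the reals:
\[
  a\preceq_v b \quad\Longleftrightarrow\quad d(v)\,a\le d(v)\,b .
\]
This order is either $\le$ or $\ge$. It is therefore preserved by
addition, by multiplication with a non-negative number, and by
ReLU. For weights entering $v$, we write $\vee$ for the maximum with
respect to $\preceq_v$; this is $\max$ for \incN{} neurons and $\min$
for \decN{} neurons.

The operator \abstractOp{} replaces two equally labeled neurons $v,v'$
of one hidden layer by a single neuron with the same labels. Its
weight from each node $u$ is $w(u,v)\vee w(u,v')$, and its weight to
each neuron $z$ is $w(v,z)+w(v',z)$.

A \emph{partition} $\PP$ divides each hidden layer into \emph{blocks}
of equally labeled neurons. Every other node forms a block by itself,
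and $[v]_\PP$ denotes the block of $v$. The abstract network $N/\PP$
is obtained by merging each block using \abstractOp{}, starting with
the last hidden layer and ending with the first. The operator
\refineOp{} replaces $N/\PP$ by $N/\PP'$, where $\PP'$ results from
splitting any one block of $\PP$ into any two parts.

Finally, an input $x$ is \emph{admissible} for a partition, or for a
sequence of merges, if $x\ge 0$ coordinatewise or if no neurons of the
first hidden layer are merged. Section~\ref{sec:examples} shows that
such a condition is needed, and how to make every input admissible.

\section{Network Abstraction and Refinement}
\label{sec:main}

We say that a network with labels obeys the \emph{sign rule} if
\begin{equation}
  \label{eq:sign}
  \sgn w(u,v)\;=\;p(u)\;=\;d(u)\,d(v)
  \qquad\text{whenever $u$ is hidden and $w(u,v)\neq0$.}
\end{equation}
Our goal is the following theorem. Part~(a) corresponds to Lemma~1
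of~\cite{ElGoKa20}, part~(b) to Lemma~2 and Corollary~1, and part~(c)
to Lemma~3.

\begin{theorem}
  \label{thm:main}
  \leavevmode
  \begin{enumerate}
  \item[(a)] Every DNN is equivalent to a correctly labeled DNN that
    obeys the sign rule and has at most four times as many neurons.
  \item[(b)] If $N$ is correctly labeled, then $N(x)\le (N/\PP)(x)$
    for every partition $\PP$ and admissible $x$. In particular, one
    application of \abstractOp{} does not lower the output on
    admissible inputs. If $N$ obeys the sign rule, the same holds at
    each step of any sequence of applications, in any order.
  \item[(c)] If $N$ obeys the sign rule and $\PP'$ is finer than
    $\PP$, then for every $x$ admissible for $\PP$,
    \[
      N(x)\;\le\;(N/\PP')(x)\;\le\;(N/\PP)(x).
    \]
  \end{enumerate}
\end{theorem}

\subsection{Preprocessing}

\begin{lemma}
  \label{lem:labels}
  Labels that obey the sign rule are correct.
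\end{lemma}

\begin{proof}
  For $p$ this is immediate. For $d$, the rule gives
  $d(v)\,w(u,v)=|w(u,v)|\,d(u)$ when $u$ is hidden, so $a\preceq_u b$
  implies $w(u,v)\,a\preceq_v w(u,v)\,b$. Summing over $u$ and
  applying the activation, we see that the map from a hidden layer to
  the next layer preserves these orders coordinatewise. Hence so does
  the composition $N^{[i]}$, and $\preceq_y$ is $\le$. \qed
\end{proof}

The sign rule also dictates how to preprocess an arbitrary
network. Make four copies of each hidden neuron, one for each pair of
labels, and one copy of every other node. For each edge $(u,v)$ of
non-zero weight and each copy $\tilde v$ of $v$, put the weight
$w(u,v)$ on the edge to $\tilde v$ from exactly one copy $\tilde u$ of
$u$. If $u$ is hidden, use the copy with
\[
  p(\tilde u)=\sgn w(u,v),\qquad d(\tilde u)=d(\tilde v)\sgn w(u,v).
\]
All other weights are $0$. Each copy of $v$ receives each weight
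$w(u,v)$ once, from a copy of $u$; so, by induction on the layers, it
evaluates to $v(x)$. The new network is thus equivalent to the old
one. It obeys~\eqref{eq:sign} by construction, and
Lemma~\ref{lem:labels} completes the proof of part~(a).

\subsection{Abstraction}

Given a partition $\PP$, let $N_\PP$ be the network with the
\emph{same neurons and labels} as $N$, and with the weights
\begin{equation}
  \label{eq:raise}
  w_\PP(u,v)=\bigvee_{v'\in[v]_\PP} w(u,v').
\end{equation}

\begin{lemma}
  \label{lem:same}
  $N_\PP$ is equivalent to $N/\PP$. If $N$ obeys the sign rule, so do
  both.
\end{lemma}

\begin{proof}
  Consider an edge $(U,V)$ of $N/\PP$, and let $v\in V$. The layer of
  $V$ is merged first, which makes the weight from each $u\in U$ equal
  to $w_\PP(u,v)$. Merging $U$ then adds these up, so the edge has
  weight
  \begin{equation}
    \label{eq:quotient}
    \sum_{u\in U} w_\PP(u,v)\;=\;\sum_{u\in U}\ \bigvee_{v'\in V}w(u,v').
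  \end{equation}
  In $N_\PP$, the neurons of a block have the same incoming weights,
  and hence the same value. Collecting the terms of each block in the
  weighted sums of $N_\PP$ gives exactly the
  coefficients~\eqref{eq:quotient}, so the two networks compute the
  same values.

  Once the labels of an edge's endpoints are fixed, the weights
  allowed by~\eqref{eq:sign} form one of the sets $[0,\infty)$,
  $(-\infty,0]$ and $\{0\}$. Each is closed under $\max$, $\min$ and
  addition, which proves the second claim. \qed
\end{proof}

For instance, take the example of~\cite{ElGoKa20},
\[
  N=5\relu(x_1-2x_2)+3\relu(4x_1-x_2)+4\relu(2x_1-3x_2),
\]
with its three hidden neurons in one block. In $N_\PP$, all three
arguments become $4x_1-x_2$. Collecting terms gives
$N/\PP=12\relu(4x_1-x_2)$.

We now only have to compare networks that share a graph.

\begin{lemma}
  \label{lem:mono}
  Let $N$ be correctly labeled, and let $N'$ have the same neurons and
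  weights $w'$, where $w(u,v)\preceq_v w'(u,v)$ on every edge. Suppose
  that $x\ge0$, or that $w$ and $w'$ agree on the edges leaving the
  input layer. Then $N(x)\le N'(x)$.
\end{lemma}

\begin{proof}
  For $i=2,\ldots,n$ in turn, replace $w$ by $w'$ on the edges
  entering layer $i$. This step does not affect the values that feed
  layer $i$. Wherever a weight changes, the value it multiplies is
  non-negative: it is a ReLU output, the constant $1$, or a coordinate
  of $x\ge 0$. So the value of each neuron $v$ of layer $i$ can only
  rise in the order $\preceq_v$. The later layers still carry the
  weights $w$, so the output is $N^{[i]}$ applied to these
  values. Since the labels of $N$ are correct, the step does not lower
  the output. \qed
\end{proof}

To prove part~(b), note that $v\in[v]_\PP$, and so
$w(u,v)\preceq_v w_\PP(u,v)$. If the first hidden layer is not merged,
equality holds on the edges leaving the input layer. For admissible
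$x$, Lemmas~\ref{lem:mono} and~\ref{lem:same} therefore give
\[
  N(x)\le N_\PP(x)=(N/\PP)(x).
\]
One application of \abstractOp{} is the case where one block is a pair
and the rest are singletons. It preserves the sign rule by
Lemma~\ref{lem:same}. Thus, if $N$ obeys the rule, the labels stay
correct by Lemma~\ref{lem:labels}, and the inequality applies to every
further merge as well.

\subsection{Refinement}

If $\PP'$ is finer than $\PP$, then $[v]_{\PP'}\subseteq[v]_\PP$, and
so~\eqref{eq:raise} gives
\[
  w(u,v)\;\preceq_v\;w_{\PP'}(u,v)\;\preceq_v\;w_\PP(u,v).
\]
If $\PP$ does not merge the first hidden layer, all three weights
agree on the edges leaving the input layer. When $N$ obeys the sign
rule, both $N$ and $N_{\PP'}$ are correctly labeled, by
Lemmas~\ref{lem:labels} and~\ref{lem:same}. Lemma~\ref{lem:mono} then
yields $N(x)\le N_{\PP'}(x)\le N_\PP(x)$ for admissible $x$. By
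Lemma~\ref{lem:same} this is part~(c), and the proof of
Theorem~\ref{thm:main} is complete. \qed

\section{A CEGAR-Based Approach}
\label{sec:cegar}

Alg.~\ref{alg:cegar} is the verification procedure
of~\cite{ElGoKa20}. It may use any heuristics to choose its merges and
splits. We assume that \emph{Verify} decides each query correctly, and
that it supplies a witness in the \sat{} case.

\begin{algorithm}
  \caption{Verification of $\langle N,P,Q\rangle$ by abstraction and refinement}
  \label{alg:cegar}
  \begin{algorithmic}[1]
    \STATE $M\leftarrow$ the network given by Theorem~\ref{thm:main}(a)
    \STATE Apply \abstractOp{} steps to $M$ in any order, obtaining
    $\bar N$ and a partition $\PP$
    \WHILE{\emph{Verify}$(\bar N,P,Q)$ returns a witness $x$}
      \IF{$N(x)>c$}
        \RETURN \sat{}
      \ENDIF
      \STATE Split a block of $\PP$ in two, and set $\bar N\leftarrow M/\PP$
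    \ENDWHILE
    \RETURN \unsat{}
  \end{algorithmic}
\end{algorithm}

\begin{corollary}
  Let $N$ have $h\ge1$ hidden neurons, and suppose that every input
  satisfying $P$ is admissible for the initial partition. Then
  Alg.~\ref{alg:cegar} returns the correct answer after at most $4h$
  calls to Verify.
\end{corollary}

\begin{proof}
  A \sat{} answer has been checked on $N$ itself. Splitting blocks
  preserves admissibility, so by Theorem~\ref{thm:main} every $\bar N$
  in the run satisfies $N(x)\le\bar N(x)$ whenever $P(x)$ holds. Hence
  an \unsat{} answer is also correct. If all blocks are singletons,
  then $\bar N=M$ is equivalent to $N$ and no witness is spurious; so
  a block can be split whenever one is needed. Each split adds a block
  of hidden neurons, and their number lies between $1$ and $4h$. \qed
\end{proof}

\section{The Scope of the Statement}
\label{sec:examples}

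Our preprocessing produces the same network as that
of~\cite{ElGoKa20}, up to copies without outgoing edges. The sign rule
therefore holds throughout their framework, and is no extra
assumption on it. Our statement does differ from the printed one in
three details. In each of them, the unrestricted reading is
false. Nothing in this section is used in the proofs above.

\subsection{Negative Inputs}

The inequalities of~\cite{ElGoKa20} are stated for all $x$, although
the worked example there relies on non-negative values. Let
$N(x)=\relu(x)+\relu(-x)$. Both hidden neurons are \posN{} and
\incN{}, and merging them gives $2\relu(x)$. At $x=-1$, the output
drops from $1$ to $0$. Admissibility thus cannot be omitted.

It excludes no verification query, however. If $P$ implies a bound
$x\ge\ell$, take $x-\ell$ as the input and adjust the biases. In
general, insert a new first hidden layer that computes $\relu(x_j)$
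and $\relu(-x_j)$ for each $j$, feed their difference forward in place
of $x_j$, and leave this layer unmerged. Then every real input is
admissible, and all the original hidden layers may be merged.

\subsection{Strict Monotonicity}

The definition of \incN{} and \decN{} in~\cite{ElGoKa20} uses strict
inequalities. Suppose that a \posN{} neuron is followed by another
hidden layer. As its coordinate tends to $-\infty$, every ReLU that it
feeds switches off, and the suffix becomes constant. The same happens
for a \negN{} neuron at $+\infty$. So only a network with a single
hidden layer can be labeled in the strict sense, and the weak reading
is forced. With a single hidden layer, strict labels are just the
signs of the outgoing weights. They obey the sign rule, and
Theorem~\ref{thm:main} covers them too.

\subsection{The Order of Merges}

In~\cite{ElGoKa20}, an abstract network is associated with a partition
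without fixing the order in which the layers are merged. As Liu et
al.~\cite[Example~5.1]{Liu22} observed, the order affects the
result. It also affects the truth of the refinement inequality. Let
\[
  u_1=u_2=\relu(x),\qquad v_1=\relu(u_1),\qquad v_2=\relu(u_2),\qquad
  y=v_1+v_2,
\]
with all hidden neurons \posN{} and \incN{}. At $x=1$, the outputs are
as follows.
\begin{center}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{l|ccccc}
    layers merged & none & $u$ only & $v$ only & $u$, then $v$ & $v$, then $u$\\
    \hline
    output & 2 & 2 & 4 & 2 & 4
  \end{tabular}
\end{center}
If we start from ``$u$, then $v$'' and split the block $\{u_1,u_2\}$,
we reach ``$v$ only'', and the output \emph{rises} from $2$ to
$4$. Here part~(c) holds only if the later layer is merged first,
which is our convention. The example also shows why part~(c) cannot be
proved by regarding $N/\PP$ as one merge applied to $N/\PP'$, as is
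done in~\cite{ElGoKa20}: applying the remaining merge to ``$u$ only''
gives the output $2$, whereas $N/\PP$ gives $4$.

The convention matters only for the coarser network in
part~(c). Indeed, let $\bar N$ realize $\PP'$ by merges in an
arbitrary order. Throughout these merges, the weight of each edge
$(U,V)$ is at most the right-hand side of~\eqref{eq:quotient} in the
order $\preceq_V$: merging two sources adds both the weights and their
bounds, while merging two targets selects one of the two weights and
can only raise its bound. Since $\bar N$ obeys the sign rule,
Lemma~\ref{lem:mono} gives $\bar N(x)\le(N/\PP')(x)$. Hence
$N(x)\le\bar N(x)\le(N/\PP)(x)$ for all $x$ admissible for $\PP$.

\section{Related Work}
\label{sec:related}

The labels, the two operators, the algorithm and the theorem are due
to Elboher, Gottschlich and Katz~\cite{ElGoKa20}. They preprocess in
two passes, the second of which is a backward induction. They omit the
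proof for a single merge, but explain its idea: the merged neuron
dominates the two that it replaces, and raising an \incN{} neuron
raises the output. Lemma~\ref{lem:mono} makes this idea precise. What
we add is the fixed-graph network $N_\PP$, through which the same
lemma compares the abstractions of any two nested partitions.

The closest later work is that of Liu et al.~\cite{Liu22}. They
include biases, and show that the \incN{}/\decN{} labels suffice, which
lowers the factor from $4$ to $2$. Our proof gives this variant
verbatim if $p$ is deleted everywhere. Their refinement undoes
recorded abstraction steps, subject to a dependency graph that also
serves a second primitive, not treated here, which freezes neurons.
Elboher, Cohen and Katz~\cite{ElCoKa22} undo merges in reverse
order. Theorem~\ref{thm:main}(c) needs no such record, and allows any
block to be split in any way. The price, as
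Section~\ref{sec:examples} shows, is that another merge order may give
a tighter network than $N/\PP$.

Prabhakar and Rahimi Afzal~\cite{PrAf19} also define an abstraction
directly from a partition. Their abstract networks have interval
weights, and their soundness proof uses an averaging argument;
Sotoudeh and Thakur~\cite{SoTh20} extend this to other domains and
activations. Manino et al.~\cite{MaBeCo22} bound a group of neurons by
the maximum of their weights and biases, as in~\eqref{eq:raise}.

Our remaining ingredients are standard. Routing edges by the signs of
their weights is how interval bound propagation~\cite{Gowal18} combines
upper and lower bounds. Collapsing duplicate neurons is the simplest
case of exact reduction by lumping~\cite{Ressi24}. Changing one layer
at a time is a hybrid argument, and the identity
$t=\relu(t)-\relu(-t)$ is folklore.

\section{Conclusion}
\label{sec:conclusion}

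Merging neurons does two things: it changes weights, and it removes
duplicates. Only the first affects the function being computed, and it
does so monotonically. Once the two are separated, the abstraction and
refinement inequalities of~\cite{ElGoKa20} both follow from the
inclusions $\{v\}\subseteq[v]_{\PP'}\subseteq[v]_\PP$. The proof of
Theorem~\ref{thm:main} uses only that ReLU is non-decreasing and
non-negative, so it applies unchanged to any activation with these two
properties, such as the logistic sigmoid.

\end{document}
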